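# WEIGHTED COMBINED METHODS FOR DEGENERATE UNCONSTRAINED OPTIMIZATION PROBLEMS AND THEIR LOCAL CONVERGENCE ORDERS

Claude

*Autonomous unpublished manuscript*

We construct methods for computing a local minimum point with a singular Hessian matrix. They evaluate derivatives at one point per iteration and do not require convexity. Suppose that the function has quartic growth and that its first four derivatives are available. If the Hessian vanishes at the solution and the sixth derivative is Lipschitz, the local Q-order is $4$, whereas the known order of the fourth-order combined method is $4/3$. If the Hessian is singular but nonzero and the fifth derivative is Lipschitz, the order is $2\sqrt2$. More generally, consider a vanishing Hessian, growth of a known even order $p\ge4$, derivatives up to order $d$, and a Lipschitz $N$th derivative, where $N\ge d\ge p$. We obtain the order $\min\{d,N+2-p\}$ and prove that no deterministic method has a higher order uniformly in the dimension. For the order $2\sqrt2$, we prove only that the one-step estimates behind it are sharp.

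**1. Introduction.** At a nondegenerate minimum point of a smooth function, derivatives up to order $d$ yield iterations of order $d$. When the Hessian matrix is singular, the standard methods lose this rate. It is natural to ask how much of the loss is unavoidable.

Zadachyn and Bebiya [1] proposed a combined method that takes a Newton-type step on the range of the Hessian and uses a fourth-order Taylor model on its kernel. Their Theorem 2.3 gives the local order $4/3$ when the Hessian vanishes at the solution and the fourth derivative is positive definite. Doikov and Nesterov [2] proved that regularized tensor methods of degree $d>p-1$ have order $d/(p-1)$ on uniformly convex functions of degree $p$. Welzel, Liu, Hauser, and Cartis [3] extended this to adaptive methods and examined its sharpness. For $p=d=4$, this order is again $4/3$. Under growth conditions alone, nearly linear rates are known for gradient methods [4], and superlinear rates for higher-order cutting-plane methods [5].

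Another approach replaces the singular equation by a regular one, as in the $p$-factor method [6] and in deflation [7–9], which restores quadratic convergence. At a minimum of order $p$, however, the regular equation involves the derivative of order $p-1$. Only $d-p+1$ of its derivatives remain available, and the classical one-point formulas then give the order $d-p+2$. For $p=d=4$, this is $2$. In one variable, this loss can be avoided when the multiplicity is known, as shown by Schröder [10] and Traub [11].

The aim of the present work is to exceed these orders in several variables with one evaluation per iteration. For $p=d=4$, we prove the following Q-orders.

| Lipschitz derivative | Hessian zero at the solution | Hessian singular and nonzero |
|---|---|---|
| fourth | $2$ | $2$ |
| fifth | $3$ | $2\sqrt2$ |
| sixth | $4$ | $2\sqrt2$ |

The first row has the smoothness corresponding to the remainder estimate in the proof of [1, Theorem 2.3]. Each entry of the middle column is optimal among deterministic methods, including methods with memory, if the constants must not depend on the dimension. In particular, in the setting of that theorem, four derivatives of a smooth function give the same order as at a nondegenerate minimum.

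The method has three ingredients. First, the nondegenerate variables are eliminated by the Lyapunov–Schmidt reduction, using the spectral decomposition as in [1]; the resulting manifold is the ravine of [4]. Second, the terms of the reduced Taylor polynomial receive binomial weights. These come from two-point Hermite interpolation, as in Obreshkoff's formula [12], and the quadratic case is Schröder's step. Third, every iterate is shifted slightly in a fixed direction along which the weighted model is regular. The idea of sacrificing some accuracy to stay in a favorable cone appears in the acceleration of Newton's method at singular roots by Kelley and Suresh [13]; see also [14]. To our knowledge, the resulting multivariate method and the orders in the last two rows are new.

Section 2 describes the methods. The reduction is given in Subsection 2.1, the weighted model in Subsection 2.2, and the algorithm in Subsection 2.3. Subsection 2.4 contains the convergence theorem. Lower bounds are proved in Section 3.

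**2. Weighted combined methods.** We seek a local solution $x^*$ of the problem

$$\min f(x),\qquad x\in\mathbb R^n. \tag{1}$$

We write $f^{(j)}(x)[v^i]$ for the $j$th derivative with $i$ of its arguments equal to $v$. Norms are Euclidean or the induced operator norms, and $P_V$ is the orthogonal projector onto a subspace $V$. Let $p\ge4$ be even, and let $N\ge p$ and $2\le d\le N$ be integers. We assume the following.

**(A1)** On the ball $\|x-x^*\|\le R$, the derivatives $f^{(1)},\dots,f^{(N)}$ are bounded by $L$ and are $L$-Lipschitz.

**(A2)** On this ball, $f(x)-f(x^*)\ge\mu\|x-x^*\|^p$, where $\mu>0$.

**(A3)** The kernel $K=\operatorname{Ker}f^{(2)}(x^*)$ is nonzero, and $f(x)-f(x^*)=O(\|x-x^*\|^p)$ on some $C^1$ manifold through $x^*$ whose tangent space at $x^*$ is $K$.

For $p=4$, the estimate in (A3) holds automatically on $x^*+K$, because the cubic Taylor term must vanish on $K$ at a minimum point. For every even $p$, the sufficient conditions of [1, Theorem 2.2] with $K\ne\{0\}$ imply (A2) and (A3), again with the manifold $x^*+K$.

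Let $\kappa>0$ be a lower bound for the nonzero eigenvalues of $f^{(2)}(x^*)$, with $\kappa=1$ if there are none. Unless stated otherwise, the constants $C$ and all smallness thresholds depend only on $p,N,R,L,\mu,\kappa$. In particular, they do not depend on $n$.

**2.1. Reduction to the kernel of the Hessian matrix.** Call an orthogonal decomposition $\mathbb R^n=Y\oplus Z$ *admissible* if

$$\dim Z=\dim K,\qquad f^{(2)}(x^*)[y^2]\ge\tfrac\kappa2\|y\|^2\quad (y\in Y).$$

For example, $Z=K$ is admissible. We write $x=(y,z)$ and denote partial derivatives by subscripts.

Let $T$ be the Taylor polynomial of degree $d$ of $f$ at a point $\bar x=(\bar y,\bar z)$. Let $h(z)$ and $\hat h(z)$ be the solutions nearest to $\bar y$ of $f_y(y,z)=0$ and $T_y(y,z)=0$, respectively. Put

$$g(z)=f(h(z),z),\qquad \hat g(z)=T(\hat h(z),z),\qquad u=\|\bar y-h(\bar z)\|.$$

Thus $u$ measures how far $\bar x$ is from the ravine $y=h(z)$. The functions $\hat h$ and $\hat g$ are determined by the derivatives of $f$ at $\bar x$, and $\hat g^{(j)}(\bar z)$ is found by implicit differentiation. If $Y=\{0\}$, then $g=f$, $\hat g=T$, and $u=0$.

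**Lemma 2.1.** *Let the decomposition be admissible and let $\bar x$ be sufficiently close to $x^*$. On a ball of fixed radius about $z^*$, the functions $h,\hat h$ are well defined and $C$-Lipschitz, and $g,\hat g$ satisfy* (A1) *with $C$ in place of $L$. On this ball, $h$ does not depend on $\bar x$, $h(z^*)=y^*$, and*

$$\|\hat h(z)-h(z)\|\le C\,(u+\|z-\bar z\|)^d, \tag{2}$$

$$\|\hat g^{(j)}(\bar z)-g^{(j)}(\bar z)\|\le C\,u^{d+1-j},\qquad 1\le j\le d. \tag{3}$$

**Proof.** Let $F$ be $f$ or $T$. Suppose that $\|y-y^*\|\le\delta_1$, $\|z-z^*\|\le\delta_2$, and $\|\bar x-x^*\|\le\delta_2\le\delta_1$. Then

$$F_{yy}(y,z)=f_{yy}(x^*)+O(\delta_1),\qquad F_y(y^*,z)=O(\delta_2).$$

Choose $\delta_1$ so that $F_{yy}\succeq(\kappa/4)I$, and then $\delta_2\le\delta_1/4$ so that $\|F_y(y^*,z)\|\le\kappa\delta_1/16$. By strong convexity, $F(\cdot,z)$ has exactly one critical point in the ball $\|y-y^*\|\le\delta_1$. This point minimizes $F(\cdot,z)$ on the ball and lies within $\delta_1/4$ of $y^*$. Hence it is the critical point nearest to $\bar y$. For $F=f$ and $z=z^*$, it equals $y^*$.

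Implicit differentiation shows that $h$ and $\hat h$ have bounded Lipschitz derivatives up to order $N-1$. The identities $g^{(1)}(z)=f_z(h(z),z)$ and $\hat g^{(1)}(z)=T_z(\hat h(z),z)$ give the asserted smoothness of $g$ and $\hat g$.

Put $t=u+\|z-\bar z\|$. The point $(h(z),z)$ is within $Ct$ of $\bar x$. Strong convexity and Taylor's formula give

$$\|\hat h(z)-h(z)\|\le\tfrac4\kappa\|(T-f)_y(h(z),z)\|\le Ct^d,$$

which is (2). Consequently, $(\hat h(z),z)$ is also within $Ct$ of $\bar x$. Since $g(z)$ and $\hat g(z)$ are minima over the same ball, their difference is bounded by the larger value of $|T-f|$ at these two points. Thus

$$|\hat g(z)-g(z)|\le C\,(u+\|z-\bar z\|)^{d+1}.$$

If $u=0$, this implies (3). Otherwise, note that $u\le C\|\bar x-x^*\|$, so we may assume $\|\bar z-z^*\|+u\le\delta_2$. For a unit vector $e\in Z$, the Taylor polynomial of degree $d$ of $\tau\mapsto(\hat g-g)(\bar z+\tau e)$ is bounded by $Cu^{d+1}$ on $[-u,u]$. After rescaling to $[-1,1]$, the equivalence of norms on polynomials of degree at most $d$ bounds its $j$th coefficient by $Cu^{d+1-j}$. Polarization gives (3). ∎

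Define the leading form of $g$ by $q(v)=g^{(p)}(z^*)[v^p]/p!$.

**Lemma 2.2.** *We have $g^{(j)}(z^*)=0$ for $1\le j<p$, and $q(v)\ge\mu\|v\|^p$. For $z\ne z^*$ near $z^*$ and $x$ near $x^*$,*

$$\|g^{(j)}(z)-q^{(j)}(z-z^*)\|\le C\|z-z^*\|^{p+1-j},\qquad 1\le j\le N, \tag{4}$$

$$\|x-x^*\|^{p-1}\le C\|f^{(1)}(x)\|. \tag{5}$$

**Proof.** By (A2), $g(z)-g(z^*)\ge\mu\|z-z^*\|^p$. Since $K\cap Y=\{0\}$, the manifold in (A3) is locally a graph over $Z$. Therefore $g(z)-g(z^*)=O(\|z-z^*\|^p)$. The first two assertions follow. Estimate (4) follows from Taylor's formula for $j\le p$, and from the boundedness of $g^{(j)}$ for $j>p$.

For $x=(y,z)$, strong convexity gives $\|y-h(z)\|\le C\|f^{(1)}(x)\|$. Hence $\|g^{(1)}(z)\|=\|f_z(h(z),z)\|\le C\|f^{(1)}(x)\|$. By (4) and Euler's identity,

$$g^{(1)}(z)[z-z^*]\ge p\mu\|z-z^*\|^p-C\|z-z^*\|^{p+1}\ge\mu\|z-z^*\|^p.$$

Thus $\|z-z^*\|^{p-1}\le C\|f^{(1)}(x)\|$. Together with $\|x-x^*\|\le\|y-h(z)\|+C\|z-z^*\|$, this proves (5). ∎

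**2.2. Weighted Taylor model.** Fix an integer $s$ such that

$$2\le s\le\min\{d,\;N+2-p\}. \tag{6}$$

For a function $G$ on $Z$, define

$$M_{G,z}(v)=\sum_{j=1}^s\frac{b_j}{j!}\,G^{(j)}(z)[v^j],\qquad b_j=\binom{p+s-2-j}{p-2}. \tag{7}$$

For $p=s=4$, the weights are $10,6,3,1$. The critical points of the model then solve

$$10\,G^{(1)}(z)+6\,G^{(2)}(z)[v]+\tfrac32\,G^{(3)}(z)[v^2]+\tfrac16\,G^{(4)}(z)[v^3]=0.$$

**Lemma 2.3.** *For $z$ near $z^*$ and every $\zeta\in Z$,*

$$\|M_{g,z}^{(1)}(z^*-z)\|\le C\|z-z^*\|^{p+s-2}, \tag{8}$$

$$M_{q,\zeta}^{(2)}(-\zeta)=q^{(2)}(\zeta). \tag{9}$$

**Proof.** Let $[t^i]$ denote the $i$th Taylor coefficient at $t=0$. Then $b_j=[t^{s-j}](1-t)^{1-p}$. Multiplication of Taylor expansions gives

$$M_{G,z}^{(i)}(v)=[t^{s-i}]\Big((1-t)^{1-p}\,G^{(i)}(z+tv)\Big),\qquad i=1,2. \tag{10}$$

Put $v=z^*-z$, $\varphi(t)=g^{(1)}(z+tv)$, and $\ell=p+s-3$. By (6), $\ell\le N-1$, so $\varphi^{(\ell)}$ is Lipschitz on $[0,1]$ with constant $C\|v\|^{\ell+1}$. By Lemma 2.2, $\varphi^{(i)}(1)=0$ for $0\le i\le p-2$. Expansion at $t=1$ therefore gives

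$$\varphi(t)=\sum_{i=p-1}^{\ell}c_i(1-t)^i+\psi(t),\qquad \|\psi^{(i)}(0)\|\le C\|v\|^{\ell+1}\quad(0\le i\le\ell).$$

After multiplication by $(1-t)^{1-p}$, the sum becomes a polynomial of degree at most $s-2$. It contributes nothing to (10) with $i=1$. Since $s-1\le\ell$, the contribution of $\psi$ satisfies (8).

By homogeneity, $q^{(2)}(\zeta-t\zeta)=(1-t)^{p-2}q^{(2)}(\zeta)$. Hence (10) gives

$$M_{q,\zeta}^{(2)}(-\zeta)=[t^{s-2}](1-t)^{-1}q^{(2)}(\zeta)=q^{(2)}(\zeta).\qquad ∎$$

By (8), the exact step is almost a critical point of the model. By (9), the model is regular there provided that $q^{(2)}$ is nonsingular in the direction of the error. This can fail even for convex functions: for $q=z_1^4+z_2^4$, it fails on both axes. The algorithm therefore controls the direction of the error.

**2.3. Algorithm and choice of the shift.** Let $\lambda_s$ be the positive root of

$$\lambda^2=(s+1-p)\lambda+d(d+1-s),$$

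and put

$$\lambda=\begin{cases}s,&Y=\{0\},\\ \min\{s,\lambda_s\},&Y\ne\{0\}.\end{cases} \tag{11}$$

We require $\lambda>1$. This always holds if $Y=\{0\}$. It also holds if $d\ge p$, since then $s+1-p+d(d+1-s)>1$.

Denote by $h_k,g_k$ the functions $\hat h,\hat g$ built at $\bar x=x_k=(y_k,z_k)$. A unit vector $w\in Z$ is chosen once, by either of the following rules.

**(a)** If $d\ge p$, take $w$ that maximizes the smallest singular value of $g_0^{(p)}(z_0)[w^{p-2}]$.

**(b)** Take $w=P_Za/\|P_Za\|$ for a fixed vector $a\in\mathbb R^n$.

Rule (a) gives constants independent of the dimension. Rule (b) needs no optimization over the sphere and works for almost every $a$.

---

**Algorithm 1.** Weighted combined method

**Input:** initial point $x_0$ with $f^{(1)}(x_0)\ne0$; integers $p,d,s$.

**Initialization:**

1. Put $\varepsilon=\|f^{(1)}(x_0)\|^{1/p}$, $\rho=\sqrt\varepsilon$, and $\eta=1/|\ln\rho|$.
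2. Let $Z$ be spanned by the eigenvectors of $f^{(2)}(x_0)$ whose eigenvalues have absolute value at most $\varepsilon$. Put $Y=Z^\perp$.
3. Define $\lambda$ by (11), and put $r_k=\rho^{\,1+\lambda^{k-1}}$ for $k\ge1$.
4. Choose $w$ by rule (a) or (b).

**For** $k=0,1,2,\dots$:

5. Evaluate $f^{(1)}(x_k),\dots,f^{(d)}(x_k)$.
6. If $k=0$, put $v_0=0$. Otherwise, let $v_k$ be the critical point of $M_{g_k,z_k}$ in the ball $\|v+r_kw\|\le\eta r_k$.
7. Put $z_{k+1}=z_k+v_k+r_{k+1}w$ and $y_{k+1}=h_k(z_{k+1})$.

**Output:** the sequence $x_k=(y_k,z_k)$.

---

The algorithm needs neither the rank of the Hessian nor the constants $R,L,\mu,\kappa$. Steps 6 and 7 solve regular polynomial systems locally and require no further evaluations of $f$.

Let $\sigma(w)$ denote the smallest singular value of $q^{(2)}(w)$.

**Lemma 2.4.** *If $e_0=\|x_0-x^*\|>0$ is sufficiently small, then*

$$e_0\le C\varepsilon^{p/(p-1)},\qquad \varepsilon\le Ce_0^{1/p}, \tag{12}$$

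*and the decomposition in Algorithm 1 is admissible. Under rule* (a), *$\sigma(w)\ge\mu$. There is a set $\mathcal N\subset\mathbb R^n$ of measure zero, depending on $f$, such that under rule* (b) *with $a\notin\mathcal N$ we have $\liminf_{x_0\to x^*}\sigma(w)>0$.*

**Proof.** Estimates (12) follow from (5) and (A1). The eigenvalues of $f^{(2)}(x_0)$ differ from those of $f^{(2)}(x^*)$ by at most $Le_0$. For small $e_0$, (12) gives $Le_0<\varepsilon<\kappa-Le_0$. Hence $\dim Z=\dim K$, and on $Y$ we have $f^{(2)}(x^*)\succeq(\kappa-2Le_0)I$. This proves admissibility. Moreover, $\|P_Yv\|\le Ce_0\|v\|$ for $v\in K$, so $P_Z\to P_K$ as $x_0\to x^*$.

Let $w_0$ minimize $q$ on the unit sphere of $Z$. The nonnegative function $q(v)-q(w_0)\|v\|^p$ vanishes at $w_0$, so its Hessian there is positive semidefinite. Thus

$$q^{(2)}(w_0)\succeq p\,q(w_0)I\succeq p\mu I. \tag{13}$$

If $d\ge p$, then (3) gives $\|g_0^{(p)}(z_0)-g^{(p)}(z^*)\|\le Ce_0$. Since $q^{(2)}(w)=g^{(p)}(z^*)[w^{p-2}]/(p-2)!$, rule (a) yields $\sigma(w)\ge p\mu-Ce_0\ge\mu$.

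For rule (b), write $q_Z$ to show the dependence on the decomposition. For $v\in K$,

$$q_Z(P_Zv)=\liminf_{t\downarrow0,\;v'\to v}t^{-p}\big(f(x^*+tv')-f(x^*)\big).$$

Indeed, the right side is at least the left side because $f(y,z)\ge g(z)$. Equality is attained along the curve $(h(z),z)$ with $z=z^*+tP_Zv$. Its initial velocity is $v$, since $f_{yy}h^{(1)}+f_{yz}=0$ and $f_{yy}P_Yv+f_{yz}P_Zv=0$ at $x^*$.

Consequently, $q_Z\circ S=q_K$, where $S=P_Z|_K$ is invertible and $\|S\|\le1$. By (13), the polynomial $a\mapsto\det q_K^{(2)}(P_Ka)$ is not identically zero. Let $\mathcal N$ be its zero set. For $a\notin\mathcal N$, the vector $v=S^{-1}w$ tends to $P_Ka/\|P_Ka\|$, and $q_K^{(2)}(v)=S^Tq_Z^{(2)}(w)S$. Hence $\|q_Z^{(2)}(w)^{-1}\|\le\|q_K^{(2)}(v)^{-1}\|$ remains bounded. ∎

**2.4. Analysis of the convergence rate.** We first estimate one step. In this subsection, the constants may also depend on a lower bound $\sigma_0>0$ for $\sigma(w)$.

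**Lemma 2.5.** *Let $\|w\|=1$ and $\sigma(w)\ge\sigma_0$. Suppose that $\eta$ is sufficiently small, $0<r\le\eta$, and*

$$\|\bar z-z^*-rw\|\le\tfrac12\eta r,\qquad u\le r,\qquad E:=r^s+u^{d+1-s}r^{s+1-p}\le\eta^2r.$$

*Then $M=M_{\hat g,\bar z}$ has exactly one critical point $\hat v$ in the ball $D=\{v:\|v+rw\|\le\eta r\}$, and*

$$\|\bar z+\hat v-z^*\|\le CE. \tag{14}$$

**Proof.** Since $\|\bar x-x^*\|\le Cr$, the preceding lemmas apply. Put $\zeta=\bar z-z^*$ and $v^*=-\zeta\in D$. By (8), (3), and $u\le r$,

$$\|M^{(1)}(v^*)\|\le Cr^{p+s-2}+C\sum_{j=1}^su^{d+1-j}r^{j-1}\le Cr^{p-2}E. \tag{15}$$

For $v\in D$, estimates (3) and (4) give

$$\|M^{(2)}(v)-M_{g,\bar z}^{(2)}(v)\|\le C\sum_{j=2}^su^{d+1-j}r^{j-2}\le Cr^{p-3}E,$$

$$\|M_{g,\bar z}^{(2)}(v)-M_{q,\zeta}^{(2)}(v)\|\le Cr^{p-1}.$$

The expression $M_{q,\zeta}^{(2)}(v)$ is a homogeneous polynomial of degree $p-2$ in $(\zeta,v)$. By (9), its value at $(rw,-rw)$ is $r^{p-2}q^{(2)}(w)$. Therefore

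$$\|M^{(2)}(v)-r^{p-2}q^{(2)}(w)\|\le C\eta r^{p-2},\qquad v\in D.$$

For small $\eta$, the operator $A=M^{(2)}(-rw)$ thus satisfies $\|A^{-1}\|\le2r^{2-p}/\sigma_0$. The map

$$\Psi(v)=v-A^{-1}M^{(1)}(v)$$

is $\frac14$-Lipschitz on $D$. By (15), $\|\Psi(v^*)-v^*\|\le CE\le\eta r/8$. For $v\in D$, we obtain

$$\|\Psi(v)+rw\|\le\tfrac14\|v-v^*\|+\|\Psi(v^*)-v^*\|+\|v^*+rw\|\le\big(\tfrac38+\tfrac18+\tfrac12\big)\eta r.$$

Hence $\Psi$ is a contraction of $D$ into itself. Its unique fixed point $\hat v$ satisfies $\|\hat v-v^*\|\le\frac43\|\Psi(v^*)-v^*\|\le CE$. ∎

The proof also shows that Step 6 can be carried out by iterating $\Psi$ from the center of the ball.

**Theorem 2.1.** *Suppose that* (A1)–(A3) *and* (6) *hold and that $\lambda>1$. Let $w$ be chosen by rule* (a), *or by rule* (b) *with $a\notin\mathcal N$. There are $\delta,C>0$ such that, whenever $0<\|x_0-x^*\|\le\delta$, Algorithm 1 is well defined, $\rho\le1/2$, and for all $k\ge1$*

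$$\tfrac12\rho^{\,1+\lambda^{k-1}}\le\|x_k-x^*\|\le C\rho^{\,1+\lambda^{k-1}}, \tag{16}$$

$$\|x_{k+1}-x^*\|\le C\rho^{1-\lambda}\,\|x_k-x^*\|^\lambda. \tag{17}$$

*Thus the iterates converge with Q-order $\lambda$. Under rule* (a), *$\delta$ and $C$ depend only on $p,N,R,L,\mu,\kappa$.*

**Proof.** By Lemma 2.4, the decomposition is admissible and $\sigma(w)\ge\sigma_0>0$, with $\sigma_0=\mu$ under rule (a). By (12), $\rho$ and $\eta$ tend to zero with $\delta$. Every fixed positive power of $\rho$ is $o(\eta^2)$. Also,

$$r_1=\varepsilon,\qquad r_{k+1}<r_k\le\eta,\qquad r_k^\lambda=\rho^{\lambda-1}r_{k+1}. \tag{18}$$

Put $u_k=\|y_k-h(z_k)\|$. We prove by induction that, for small $\delta$ and all $k\ge1$,

$$\|z_k-z^*-r_kw\|\le\tfrac12\eta r_k,\qquad u_k\le r_k^{d/\lambda}. \tag{19}$$

For $k=1$, (12) gives

$$\|z_1-z^*-r_1w\|=\|z_0-z^*\|\le C\rho^{2/(p-1)}r_1\le\tfrac12\eta r_1.$$

Moreover, $u_0\le Ce_0\le Cr_1$. Hence (2) gives $u_1\le Cr_1^d\le r_1^{d/\lambda}$, because $\lambda>1$.

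Suppose that (19) holds for some $k$. Since $\lambda\le s\le d$, we have $u_k\le r_k$. Let

$$E_k=r_k^s+u_k^{d+1-s}r_k^{s+1-p}.$$

If $Y=\{0\}$, then $u_k=0$ and $E_k=r_k^\lambda$. Otherwise, $0<\lambda\le\lambda_s$ implies

$$\frac d\lambda(d+1-s)+s+1-p\ge\lambda.$$

In both cases, (18) gives

$$E_k\le2r_k^\lambda=2\rho^{\lambda-1}r_{k+1}\le\eta^2r_{k+1}\le\eta^2r_k.$$

By Lemma 2.5, $v_k$ is well defined and

$$\|z_{k+1}-z^*-r_{k+1}w\|=\|z_k+v_k-z^*\|\le C\eta^2r_{k+1}\le\tfrac12\eta r_{k+1}.$$

Since $\|z_{k+1}-z_k\|\le3r_k$, estimate (2) gives

$$u_{k+1}\le Cr_k^d=C\rho^{\,d(\lambda-1)/\lambda}\,r_{k+1}^{d/\lambda}\le r_{k+1}^{d/\lambda}.$$

None of the restrictions on $\delta$ depends on $k$, so (19) is established. It yields

$$\tfrac12r_k\le\|z_k-z^*\|\le\|x_k-x^*\|\le u_k+C\|z_k-z^*\|\le Cr_k.$$

This is (16), and (17) follows from (16) and (18). ∎

The factor in (17) is fixed during a run but depends on the initial point. The first step only places the iterate in the required cone and may increase the error, to a quantity of order $\varepsilon$.

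**Corollary 2.1.** *Let $f$ have quartic growth and a singular Hessian at $x^*$, and let $p=d=4$. With rule* (a), *Algorithm 1 has the following local Q-orders:*

1. *$4$, for $s=4$, if $f^{(2)}(x^*)=0$ and $f^{(6)}$ is Lipschitz near $x^*$;*
2. *$3$ if $f^{(2)}(x^*)=0$ and $2\sqrt2$ otherwise, for $s=3$, if $f^{(5)}$ is Lipschitz near $x^*$;*
3. *$2$ at any rank, for $s=2$, if $f^{(4)}$ is Lipschitz near $x^*$.*

**Proof.** Here $\lambda_3^2=8$ and $\lambda_2=3$. Apply Theorem 2.1. ∎

**Corollary 2.2.** *Under* (A1)–(A3), *with $w$ as in Theorem 2.1, the following local Q-orders are attained:*

1. *$\min\{d,N+2-p\}$ if $f^{(2)}(x^*)=0$; in particular, the order is $d$ for every $d\ge2$ if $N\ge d+p-2$;*
2. *at least $\frac12\big(d-4+\sqrt{d^2+16}\big)$ at any rank, if $p=4$, $d\ge3$, and $N\ge d+1$;*
3. *an order strictly greater than $d-p+2$ at any rank, if $d\ge p$ and $N\ge d+1$.*

**Proof.** For the first assertion, take the largest $s$ allowed by (6). For the second, take $s=d-1$. The stated number is $\lambda_s$, and it lies in $[2,d-1]$ for $d\ge3$. For the third, take $s=d-p+3$. The polynomial $t^2-(d+4-2p)t-d(p-2)$ defining $\lambda_s$ equals $-(p-2)^2<0$ at $t=d-p+2$. Hence both $s$ and $\lambda_s$ exceed $d-p+2$. ∎

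**3. Lower bounds.**

**3.1. The case of a vanishing Hessian matrix.** A *deterministic method of degree $d$* starts at $x_0=0$ and chooses $x_{k+1}$ as an arbitrary function of the values $f^{(j)}(x_i)$, $0\le j\le d$, $0\le i\le k$. Thus it may use all earlier information. The next proof uses the resisting oracle technique of Nemirovski and Yudin [15], and its first part uses a chain function in the sense of [16].

**Theorem 3.1.** *Put $\omega=\min\{d,N+2-p\}$. There are $R,L,\mu,\theta_0>0$, depending only on $p,d,N$, with the following property. For every $\theta\in(0,\theta_0]$, $k\ge1$, $n\ge2k+1$, and every deterministic method of degree $d$ on $\mathbb R^n$, some function $f$ satisfies* (A1)–(A3), *$f^{(2)}(x^*)=0$, and*

$$\|x_0-x^*\|\le2\theta,\qquad \|x_k-x^*\|\ge\theta^{\,\omega^{k+1}}.$$

**Proof.** First let $\omega=d$. For orthonormal vectors $a_0,\dots,a_k$, put $t_i=\langle x,a_i\rangle$ and

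$$\xi(x)=\theta a_0+\sum_{i=1}^kt_{i-1}^d\,a_i,\qquad f(x)=\|x-\xi(x)\|^p.$$

The only zero of $f$ is $x^*=\sum_{i=0}^k\theta^{d^i}a_i$. For $\theta\le1/16$, we have $\|x^*\|\le2\theta\le1/8$.

On the ball $\|x\|\le1/4$, we have $\|\xi^{(1)}(x)\|\le d\,4^{1-d}\le1/2$. Therefore

$$\tfrac12\|x-x^*\|\le\|x-\xi(x)\|\le\tfrac32\|x-x^*\|.$$

On the same ball, $\|\xi^{(j)}(x)[v^j]\|\le d!\,\|v\|^j$ for every $j\ge1$. Since $p$ is even, (A1)–(A3) hold with $R=1/8$, $\mu=2^{-p}$, and $L$ independent of $n,k,\theta$. Also, $f^{(2)}(x^*)=0$.

Choose the vectors successively. Once $x_j$ is known, take $a_j$ orthogonal to $x_1,\dots,x_j$ and $a_0,\dots,a_{j-1}$. This is possible because $n\ge2k+1$. We have

$$\|x-\xi(x)\|^2=\|x\|^2-2\theta t_0+\theta^2+\sum_{i=1}^k\big(t_{i-1}^{2d}-2t_it_{i-1}^d\big).$$

For $i>j$, both $t_{i-1}$ and $t_i$ vanish at $x_j$. Hence the $i$th summand and its first $d$ derivatives vanish there. The information at $x_j$ thus depends only on $a_0,\dots,a_j$, and the construction is consistent. Finally, $\langle x_k,a_k\rangle=0$, so $\|x_k-x^*\|\ge\theta^{d^k}$.

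Now let $\omega=N+2-p$. Write $x=(t,x')\in\mathbb R\times\mathbb R^{n-1}$. We construct

$$f(x)=W(t)^p+\|x'\|^p.$$

Fix a smooth function $\chi$ with compact support in $(-1,1)$ and equal to $1$ on $[-\frac12,\frac12]$. Put $\ell_i=\theta^{\omega^i}$, $c_0=0$, and $W_0(t)=t$. For $\theta\le1/4$, we have $\ell_{i+1}\le\ell_i/4$.

Suppose that $W_i(t)=t-c_i$ on $I_i=[c_i-\ell_i,c_i+\ell_i]$, and let $\tau_i$ be the first coordinate of $x_i$. Choose $c_{i+1}=c_i\pm\ell_{i+1}$ so that $|\tau_i-c_{i+1}|\ge\ell_{i+1}$, and set

$$W_{i+1}(t)=W_i(t)-(c_{i+1}-c_i)\,\chi\big((t-c_i)/\ell_i\big).$$

Then $W_{i+1}(t)=t-c_{i+1}$ for $|t-c_i|\le\ell_i/2$, and this interval contains $I_{i+1}$. Supply the information at $x_i$ using $W_{i+1}$. All later changes have compact support in the interior of $I_{i+1}$, which does not contain $\tau_i$. The information is therefore consistent with $W=W_{k+1}$.

Outside the disjoint sets $\ell_i/2<|t-c_i|<\ell_i$, the function $W$ is piecewise of the form $t-c_j$. On the $i$th set,

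$$W(t)=\ell_i\big(\tau\mp\ell_i^{\omega-1}\chi(\tau)\big),\qquad \tau=(t-c_i)/\ell_i.$$

For small $\theta_0$, it follows that $1/2\le W^{(1)}\le3/2$ everywhere. On the same set,

$$W(t)^p=(t-c_i)^p+\ell_i^{\,p+\omega-1}\,\Theta_i(\tau),$$

where the derivatives of $\Theta_i$ up to order $N+1$ are bounded independently of $i$ and $\theta$. Since $p+\omega-1=N+1$, the derivatives of $W^p$ up to order $N+1$ are uniformly bounded on $[-2,2]$.

Thus (A1)–(A3) hold at $x^*=(c_{k+1},0)$ with $R=1$ and uniform $L,\mu$, and $f^{(2)}(x^*)=0$. Finally, $\|x^*\|\le2\theta$ and $\|x_k-x^*\|\ge\ell_{k+1}$. ∎

**Corollary 3.1.** *Let $d\ge p$. Consider the functions, in all dimensions, that satisfy* (A1)–(A3) *with the constants of Theorem 3.1, have $f^{(2)}(x^*)=0$, and satisfy $\|x_0-x^*\|\le2\theta$ for a fixed sufficiently small $\theta$. The least worst-case number of evaluations with which a deterministic method of degree $d$ guarantees $\|x_k-x^*\|\le\Delta$ is*

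$$\log_\omega\ln(1/\Delta)+O(1),\qquad \Delta\to0.$$

*Algorithm 1 with $s=\omega$ and rule* (a) *attains this bound.*

**Proof.** The upper bound follows from (16), and the lower bound from Theorem 3.1. ∎

**3.2. The case of a nonzero Hessian matrix.** For $p=d=4$ and $s=3$, the order $2\sqrt2$ results from two estimates. The error in $z$ contains the term $u^2$ by (14), and the new distance to the ravine is $O(r^4)$ by (2). We show that neither term can be improved using the information at one point. Consider $x=(y_1,y_2,z)\in\mathbb R^3$, with $Y$ the $y$-plane and $Z$ the $z$-axis.

**Theorem 3.2.** *Let $p=4$, $\kappa=1$, and fix $N\ge4$. There are $R,L,\mu,\bar r>0$ for which the following holds whenever $0<u\le r\le\bar r$. Let a rule compute $x^+=(y^+,z^+)$ from $x$ and $f^{(j)}(x)$, $0\le j\le4$. Suppose that, for every $f$ satisfying* (A1)–(A3) *for which the above decomposition is admissible, the inequalities*

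$$|z-z^*-r|\le r^2,\qquad\|y-h(z)\|\le u \tag{20}$$

*imply $|z^+-z^*|\le r_+$ and $\|y^+-h(z^+)\|\le u_+$, where $r_+\le r/2$. Then*

$$r_+\ge u^2/2,\qquad u_+\ge r^4/32.$$

**Proof.** We exhibit three functions with the same derivatives of orders $0,\dots,4$ at $\bar x=(u,0,r)$. Put $t=z-r$ and

$$f_0=y_1^2+y_2^2+z^4,\qquad f_1=y_1^2+(y_2-t^4)^2+z^4.$$

The difference $f_1-f_0=-2y_2t^4+t^8$ is $O(\|x-\bar x\|^5)$.

For the third function, put $\tau=u^2$, and let $\alpha+\beta t$ be the first-order Taylor polynomial of $z^3/(z-\tau)^3$ at $z=r$. Then

$$1\le\alpha=1+O(\tau/r),\qquad \beta=O(\tau/r^2)=O(1).$$

Define $\gamma$ by $\gamma(r)=r^4$ and $\gamma^{(1)}(z)=4(z-\tau)^3(\alpha+\beta t)$. The polynomial $\gamma^{(1)}(z)-4z^3$ is divisible by $t^2$. Expanding $(r-\tau+t)^3(\alpha+\beta t)-(r+t)^3$ shows that its coefficient of $t^j$ is $O(\tau r^{2-j})$ for $j=2,3,4$. Since $\tau=u^2$ and $u\le r$, we obtain

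$$\gamma(z)=z^4+c_2u^2t^3+c_1ut^4+c_0t^5$$

with uniformly bounded $c_0,c_1,c_2$. Set

$$\psi=\tfrac12\big(c_2(y_1-2u)t^3-c_1t^4\big),\qquad f_2=(y_1+\psi)^2+y_2^2+\gamma(z).$$

Direct expansion gives

$$f_2-f_0=c_2(u-y_1)^2t^3+c_1(u-y_1)t^4+c_0t^5+\psi^2=O(\|x-\bar x\|^5).$$

All three polynomials have uniformly bounded degrees and coefficients. For small $\bar r$, on a fixed ball about the origin we have $\alpha+\beta t\ge1/2$, and hence $\gamma(z)-\gamma(\tau)\ge(z-\tau)^4/2$. On a fixed ball, the Jacobians of the maps $x\mapsto(y_1,y_2-t^4,z)$ and $x\mapsto(y_1+\psi,y_2,z)$ are also within $1/4$ of the identity. Therefore all three functions satisfy (A1)–(A3) with common constants, and the decomposition is admissible for each of them.

Their minimum points have $z^*=0,\ 0,\ u^2$, respectively, and $h(r)=0$ in all three cases. Thus $\bar x$ satisfies (20), and the rule returns the same $x^+$ for all three functions.

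Comparison of $f_0$ and $f_2$ gives $2r_+\ge u^2$. The ravines of $f_0$ and $f_1$ are $y=(0,0)$ and $y=(0,t^4)$. Since $|z^+|\le r/2$, they differ at $z^+$ by at least $r^4/16$. Hence $2u_+\ge r^4/16$. ∎

Any chain of such guarantees with $0<u_k\le r_k$ therefore satisfies $r_{k+2}\ge r_k^8/2048$ and cannot establish an order above $2\sqrt2$. This statement concerns step-by-step guarantees only. It does not exclude a higher order for methods that reuse derivatives from earlier iterations.

**4. Conclusion.** Weighting the Taylor model and controlling the direction of the error raise the local order of fourth-order methods at a smooth quartic minimum from $4/3$ to $4$ when the Hessian vanishes. The same construction gives the order $2\sqrt2$ when the Hessian is singular but nonzero. For a vanishing Hessian and $N\ge d\ge p$, the optimal dimension-independent order of deterministic methods is exactly $\min\{d,N+2-p\}$.

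The results are local, assume exact arithmetic and a known growth order $p$, and measure cost by the number of derivative evaluations. No numerical experiments are reported. The best order attainable with memory for a singular nonzero Hessian is not determined here.
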